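# Sharp noise thresholds for viscosity algorithms for variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yao, Liou and Zhu gave two algorithms for the minimum norm common solution of a system of inverse strongly monotone variational inequalities and a nonexpansive fixed point problem in Hilbert space. We extend their strong convergence theorems to noisy evaluations and determine how much noise the explicit algorithm tolerates. For independent centered Gaussian errors with fixed covariances and arbitrary amplitudes, its iterates jointly converge to the selected solution with probability one if a series condition holds, and with probability zero otherwise. The converse holds for each problem with more than one solution, provided the noise has a component along the solution set. Bounded martingale errors obey the same law under a regularity condition on their amplitudes. A version with two memory variables needs only one sample of each mapping per step, and admits errors that do not vanish and have infinite variance.

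*Keywords:* Variational inequality, nonexpansive mapping, minimum norm, stochastic approximation, almost sure convergence.

*2020 MSC:* 47H09, 47J25, 62L20, 60F15.

## 1. Introduction

A variational inequality often has many solutions, and one then asks for a distinguished one, such as the solution of least norm. Viscosity methods [11] select it through a term whose weight tends to zero. When the mappings are evaluated by sampling, this weak term has to compete with the sampling error. This paper determines when it prevails.

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$.

**Definition 1.1.** For $\alpha>0$, a mapping $F:C\to H$ is *$\alpha$-inverse strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$ for all $x,y\in C$.

**Definition 1.2.** A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\kappa$-contraction* if it is $\kappa$-Lipschitz with $\kappa<1$.

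Takahashi and Toyoda [14] approximated weakly a fixed point of a nonexpansive mapping $N:C\to C$ that also solves a variational inequality. Ceng, Wang and Yao [3] replaced the single inequality by the system
$$
\begin{cases}
\langle \eta Fq+p-q,\,x-p\rangle\ge0,& x\in C,\\
\langle \xi Gp+q-p,\,x-q\rangle\ge0,& x\in C,
\end{cases}\tag{1.1}
$$
for $(p,q)\in C\times C$. Let $\Omega$ be the set of first components of its solutions, and let $\Gamma=\operatorname{Fix}(N)\cap\Omega$. For a contraction $R$, Liu, Yao, Liou and Zhu [9] studied an implicit scheme and the explicit scheme
$$
\begin{cases}
z^n=P_C(x^n-\xi Gx^n),\\
y^n=P_C(z^n-\eta Fz^n),\\
x^{n+1}=\delta_nx^n+(1-\delta_n)NP_C[\zeta_nRx^n+(1-\zeta_n)y^n].
\end{cases}\tag{1.2}
$$
Under the hypotheses recalled in Section 2, they proved that $x^n$ converges in norm to the point $x^*=P_\Gamma Rx^*$ when
$$
\zeta_n\to0,\qquad \sum_n\zeta_n=\infty,\qquad 0<\liminf\delta_n\le\limsup\delta_n<1. \tag{1.3}
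$$
For $R=0$, this is the minimum norm point of $\Gamma$. Their theorems require exact values of $F$, $G$ and $N$.

For a single noisy operator, almost sure convergence to the minimum norm solution was proved by Koshal, Nedić and Shanbhag [7] for monotone variational inequalities in finite dimensions, and by Kassing, Weissmann and Döring [6] for convex minimization in Hilbert space. These almost sure theorems give sufficient conditions, with finite variances and square-summable steps. Halpern iterations with mini-batches are studied by Bravo and Contreras [2] and Iiduka [5]. For stochastic approximation without a vanishing selection term, weaker conditions are classical [1], and necessary and sufficient noise conditions are known for an isolated stable zero [15]. We know of no earlier necessary and sufficient noise condition for selection from a nontrivial solution set that applies to each nonlinear problem separately.

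Our purpose is to prove one, keeping the hypotheses of [9] on the mappings. Cut the indices into consecutive blocks $I_m$ on which $\sum(1-\delta_n)\zeta_n$ is about $1$. Let $\sigma_n$ be the size of the errors at step $n$, multiplied by $1-\delta_n$, and put $V_m=\sum_{n\in I_m}\sigma_n^2$. The condition is
$$
\sum_m\exp(-\gamma/V_m)<\infty\quad\text{for every }\gamma>0, \tag{P}
$$
where terms with $V_m=0$ are omitted. After treating the implicit scheme in Theorem 3.1, we prove the following.

- Theorem 3.2 gives almost sure strong convergence under an error condition that requires neither independence nor moments. It contains the convergence theorem for (1.2). With two memory variables, it also allows $\delta_n\to1$ and errors of constant size.
- Theorem 3.4 shows that (P) is necessary and sufficient for convergence of the three sequences of iterates to the selected solution, on every problem where the noise is nondegenerate in some direction along $\Gamma$. It covers Gaussian errors of arbitrary amplitudes, and bounded martingale errors whose amplitudes are nonincreasing and dominate $(1-\delta_n)\zeta_n$.
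- Corollary 3.5 treats the version with memory for $1-\delta_n\asymp n^{-a}$ and $\zeta_n\asymp n^{-b}$, where $a,b>0$ and $a+b<1$. For i.i.d. centered errors, it suffices that $b<a$ and that the moment of order $1/a$ is finite. Both conditions are necessary for nondegenerate errors with independent size and direction.

Condition (P) has the form of Prokhorov's criterion for the strong law of large numbers [12]. Time blocks are a standard tool in stochastic approximation [1]. The separation of linear and quadratic contributions below follows the theory of Rademacher sums [10], and running estimates of inner values come from stochastic compositional optimization [16]. Our converse rests on measuring the distance to a solution other than $x^*$. This limits the speed at which the nonlinear mappings can undo a fluctuation along $\Gamma$.

## 2. Preliminaries

The following hypotheses are in force from now on. The mappings $F,G:C\to H$ are inverse strongly monotone with constants $\alpha_F,\alpha_G$, and $0<\eta<2\alpha_F$, $0<\xi<2\alpha_G$. The mapping $N:C\to C$ is nonexpansive, $R:C\to H$ is a $\kappa$-contraction, and $\Gamma\ne\emptyset$. We write
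$$
S=I-\xi G,\qquad T=I-\eta F,\qquad \mu=1-\kappa .
$$

**Lemma 2.1** ([13]).

(i) *For $z\in C$, we have $z=P_Cx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in C$. Moreover,*
$$
\|P_Cx-P_Cy\|^2+\|(x-y)-(P_Cx-P_Cy)\|^2\le\|x-y\|^2 .
$$

(ii) *The fixed point set of a nonexpansive mapping $N:C\to C$ is closed and convex. If $x_i\rightharpoonup x$ and $x_i-Nx_i\to0$, then $Nx=x$.*

Thus (1.1) says that $q=P_CSp$ and $p=P_CTq$.

**Lemma 2.2** (cf. [3]). *There is $c>0$ such that, for $x,y\in C$,*
$$
\|Sx-Sy\|^2\le\|x-y\|^2-c\|Gx-Gy\|^2,\qquad
\|Tx-Ty\|^2\le\|x-y\|^2-c\|Fx-Fy\|^2. \tag{2.1}
$$
*If $(p,q)$ and $(p',q')$ solve (1.1), then $Sp'-Sp=q'-q=Tq'-Tq=p'-p$.*

*Proof.* Expanding the squares gives (2.1). Hence
$$
\|p'-p\|\le\|Tq'-Tq\|\le\|q'-q\|\le\|Sp'-Sp\|\le\|p'-p\|,
$$
and equality holds throughout. By (2.1), $Gp'=Gp$ and $Fq'=Fq$. By Lemma 2.1(i), $q'-q=Sp'-Sp$. ∎

**Lemma 2.3.** *Let $\alpha\ge0$, $\lambda>0$, $s=\alpha+\lambda$, and $a,\bar a,b,e\in H$. Put*
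$$
\bar b=P_C\bar a,\qquad d=P_C\Big(\frac{\alpha b+\lambda a+e}{s}\Big)-\bar b,\qquad h=\frac{\alpha(b-\bar b)+\lambda(a-\bar a)}{s}.
$$
*Then $\langle\bar b-\bar a,d\rangle\ge0$,*
$$
\|d\|^2\le\langle h+e/s,d\rangle, \tag{2.2}
$$
*and*
$$
s\|d\|^2+\frac\lambda3\|d-(a-\bar a)\|^2+2\lambda\langle\bar b-\bar a,d\rangle
\le\alpha\|b-\bar b\|^2+\lambda\|a-\bar a\|^2+2\langle h,e\rangle+\frac2s\|e\|^2. \tag{2.3}
$$

*Proof.* Let $f=h+e/s$, $\nu=\bar b-\bar a$ and $r=(b-\bar b)-(a-\bar a)$. The point being projected is $\bar b+f-(\lambda/s)\nu$. Lemma 2.1(i) gives $\langle\nu,d\rangle\ge0$ and
$$
\|d\|^2+(\lambda/s)\langle\nu,d\rangle\le\langle f,d\rangle .
$$
This proves (2.2). Multiplying by $2s$ and completing the square, we get
$$
\begin{aligned}
s\|d\|^2+s\|d-f\|^2+2\lambda\langle\nu,d\rangle&\le s\|f\|^2\\
&=\alpha\|b-\bar b\|^2+\lambda\|a-\bar a\|^2-\frac{\alpha\lambda}s\|r\|^2+2\langle h,e\rangle+\frac{\|e\|^2}s .
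\end{aligned}
$$
Since $d-(a-\bar a)=(d-f)+e/s+(\alpha/s)r$, we also have
$$
\frac\lambda3\|d-(a-\bar a)\|^2\le s\|d-f\|^2+\frac{\|e\|^2}s+\frac{\alpha\lambda}s\|r\|^2 .
$$
Adding the two estimates proves (2.3). ∎

Random vectors are assumed strongly measurable. We fix a filtration $(\mathcal F_k)_{k\ge0}$ and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. In the next two lemmas, $k$ runs through a finite interval starting at $k_0$, and $X_k$ is a real $\mathcal F_{k+1}$-measurable variable. The proofs use the standard supermartingale and change of measure methods.

**Lemma 2.4.** *Let $u,\gamma>0$ and $|X_k|\le1/u$. With probability at least $1-2\exp(-\gamma u)$,*
$$
\max_l\Big|\sum_{k\le l}X_k\Big|\le2\gamma+\sum_k\big(uX_k^2+|\mathbb E_kX_k|\big).
$$

*Proof.* Put $Y_k=uX_k/2$. Since $\exp(y-y^2)\le1+y$ for $|y|\le1/2$, the process $\exp\sum_{k\le l}(Y_k-Y_k^2-|\mathbb E_kY_k|)$ is a positive supermartingale starting at $1$. By the maximal inequality, it exceeds $\exp(\gamma u)$ with probability at most $\exp(-\gamma u)$. Apply the same argument to $-X_k$. ∎

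**Lemma 2.5.** *Let $\sigma_k,\theta_k\ge0$ be numbers. Suppose that $\mathbb E_kX_k=0$ and $s_k^2:=\mathbb E_kX_k^2\le\sigma_k^2$. Suppose also that either every $X_k$ is Gaussian given $\mathcal F_k$, or $|X_k|\le\sigma_k$ and $\theta_k\sigma_k\le1$ for all $k$. Then*
$$
\mathbb P\Big(\sum_k(X_k+\theta_ks_k^2)\le\Big(2\sum_k\sigma_k^2\Big)^{1/2}\ \Big|\ \mathcal F_{k_0}\Big)\ge\frac14\exp\Big(-\sum_k\theta_k^2\sigma_k^2\Big).
$$

*Proof.* We work conditionally on $\mathcal F_{k_0}$. Put $Z_k=\exp(-\theta_kX_k-\theta_k^2s_k^2/2)$ in the first case and $Z_k=1-\theta_kX_k$ in the second. Then $Z_k\ge0$, $\mathbb E_kZ_k=1$ and $\mathbb E_kZ_k^2\le\exp(\theta_k^2\sigma_k^2)$.

Under the probability with density $Z=\prod Z_k$, the variable $X_k$ has conditional mean $-\theta_ks_k^2$ and conditional variance at most $\sigma_k^2$. By Chebyshev's inequality, the event $A$ in the statement satisfies $\mathbb E[Z1_A]\ge1/2$. The Cauchy–Schwarz inequality gives $1/4\le\mathbb P(A)\,\mathbb EZ^2$. ∎

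**Lemma 2.6** ([4, 8]).

(i) *(Lévy.) If $(\mathcal G_m)$ is a filtration, $A_m\in\mathcal G_{m+1}$, and $\sum\mathbb P(A_m\mid\mathcal G_m)=\infty$ a.s., then a.s. infinitely many $A_m$ occur.*

(ii) *(Fernique.) A Gaussian vector $W$ in $H$ satisfies $\mathbb E\exp(c\|W\|^2)\le2$ for some $c>0$.*

(iii) *(Law of the iterated logarithm.) Put $\ell_n=(2\log\log n/n)^{1/2}$. The sample means of i.i.d. centered square-integrable vectors in $H$ are a.s. $O(\ell_n)$. For real variables of standard deviation $s$, the means divided by $\ell_n$ have lower limit $-s$ a.s.*

## 3. Main results

Let $x^*$ be the fixed point of the contraction $P_\Gamma R$, and put
$$
q^*=P_CSx^*,\qquad g(x)=\langle x^*-Rx^*,x-x^*\rangle .
$$
Then $g\ge0$ on $\Gamma$. The errors in the $n$th samples of $S$, $T$ and $N$ are denoted by $\varepsilon_{3n}$, $\varepsilon_{3n+1}$ and $\varepsilon_{3n+2}$.

We begin with the implicit scheme, based on averages of $n$ samples. Put $\bar\varepsilon_{n,j}=n^{-1}\sum_{i<n}\varepsilon_{3i+j}$, let $t_n\in(0,1)$ tend to zero, and consider
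$$
\begin{cases}
\tilde z^n=P_C(S\tilde x^n+\bar\varepsilon_{n,0}),\qquad \tilde y^n=P_C(T\tilde z^n+\bar\varepsilon_{n,1}),\\
\tilde w^n=P_C[t_nR\tilde x^n+(1-t_n)\tilde y^n],\qquad \tilde x^n=P_C(N\tilde w^n+\bar\varepsilon_{n,2}).
\end{cases}\tag{3.1}
$$
This defines $\tilde x^n$ as the fixed point of a $(1-\mu t_n)$-contraction of $C$.

**Theorem 3.1.** *Suppose that the triples $(\varepsilon_{3i},\varepsilon_{3i+1},\varepsilon_{3i+2})$ are i.i.d., centered and square-integrable.*

(a) *If $t_n/\ell_n\to\infty$, then $\tilde x^n\to x^*$ in norm almost surely.*

(b) *Suppose that $t_n=O(\ell_n)$ and that some $p\in\Gamma$ satisfies*
$$
g(p)\limsup_n\frac{t_n}{\ell_n}<\big(\mathbb E\langle\varepsilon_0+\varepsilon_1+\varepsilon_2,x^*-p\rangle^2\big)^{1/2}.
$$
*Then $\mathbb P(\tilde x^n\to x^*)=0$.*

*Proof.* (a) The solutions $x^{t_n}$ of (3.1) without errors converge in norm to $x^*$, by [9, Theorem 3.1]. Comparing the two contractions gives $\|\tilde x^n-x^{t_n}\|\le\sum_j\|\bar\varepsilon_{n,j}\|/(\mu t_n)$. Apply Lemma 2.6(iii).

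(b) Put $q=P_CSp$, $h_{n,0}=S\tilde x^n-Sp$, $h_{n,1}=T\tilde z^n-Tq$ and $h_{n,2}=N\tilde w^n-p$. Estimate the squared distances of $\tilde z^n,\tilde y^n,\tilde w^n,\tilde x^n$ from $q,p,p,p$ by nonexpansiveness, and add. The squared distances cancel, leaving
$$
0\le\sum_{j=0}^2\big(2\langle h_{n,j},\bar\varepsilon_{n,j}\rangle+\|\bar\varepsilon_{n,j}\|^2\big)+2t_n\langle R\tilde x^n-\tilde y^n,\tilde y^n-p\rangle+t_n^2\|R\tilde x^n-\tilde y^n\|^2 .
$$
Almost surely $\bar\varepsilon_{n,j}=O(\ell_n)$. If also $\tilde x^n\to x^*$, then $\tilde z^n\to q^*$ and $\tilde y^n,\tilde w^n\to x^*$, so $h_{n,j}\to x^*-p$ by Lemma 2.2. Therefore
$$
\Big\langle x^*-p,\sum_j\bar\varepsilon_{n,j}\Big\rangle\ge-g(p)t_n-o(\ell_n).
$$
By Lemma 2.6(iii), this has probability zero. ∎

We turn to the explicit scheme. Fix $\omega\ge0$, points $x^0,y^{-1},z^{-1}\in C$, and numbers $\zeta_n\in[0,1]$, $\delta_n\in[0,1)$. Put $\lambda_n=1-\delta_n$ and $\tau_n=\lambda_n\zeta_n$, and define
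$$
\begin{cases}
z^n=P_C\Big[\dfrac{\omega z^{n-1}+\lambda_n(Sx^n+\varepsilon_{3n})}{\omega+\lambda_n}\Big],\\[2mm]
y^n=P_C\Big[\dfrac{\omega y^{n-1}+\lambda_n(Tz^n+\varepsilon_{3n+1})}{\omega+\lambda_n}\Big],\\[2mm]
w^n=P_C[\zeta_nRx^n+(1-\zeta_n)y^n],\\[1mm]
x^{n+1}=P_C[\delta_nx^n+\lambda_n(Nw^n+\varepsilon_{3n+2})].
\end{cases}\tag{3.2}
$$
For the rest of the paper we assume that
$$
\zeta_n\to0,\qquad\sum_n\tau_n=\infty,\qquad\liminf\delta_n>0,\qquad\inf_n(\omega+\lambda_n)>0. \tag{3.3}
$$
For $\omega=0$ and zero errors, (3.2) is (1.2) and (3.3) is (1.3). Steps of (1.2) with $\delta_n=1$ leave $x^n$ unchanged and can be deleted. For $\omega>0$, the last condition in (3.3) is automatic.

We say that (3.2) **converges** if $x^n\to x^*$, $y^n\to x^*$ and $z^n\to q^*$ in norm.

Let $n_0=0$, and let $n_{m+1}$ be the least integer for which $I_m=\{n_m,\dots,n_{m+1}-1\}$ satisfies $\sum_{n\in I_m}\tau_n\ge1$. These sums are less than $2$ and tend to $1$. The indices $k$ and $n$ are always related by $k\in\{3n,3n+1,3n+2\}$. For a set $J$ of indices $n$, we write $J^*$ for the corresponding set of indices $k$.

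The mappings are sampled at the points $\pi_{3n}=x^n$, $\pi_{3n+1}=z^n$ and $\pi_{3n+2}=w^n$. We assume that $\varepsilon_k$ is $\mathcal F_{k+1}$-measurable, so $\pi_k$ is $\mathcal F_k$-measurable. Finally, put
$$
e_k=\lambda_n\varepsilon_k,\qquad\hat e_k=\frac{e_k}{1+\|\pi_k\|},\qquad\psi_u(r)=\min\{r,ur^2\}.
$$

**Theorem 3.2.** *Suppose that for every $\gamma>0$ there are numbers $u_m>0$ with $\sum_m\exp(-\gamma u_m)<\infty$ such that, almost surely,*
$$
\limsup_{m\to\infty}\sum_{k\in I_m^*}\Big(\psi_{u_m}(\|\hat e_k\|)+\big\|\mathbb E_k\big[\hat e_k1_{\{\|\hat e_k\|\le1/u_m\}}\big]\big\|\Big)\le\gamma . \tag{3.4}
$$
*Then (3.2) converges almost surely. In particular, for $R=0$ the sequence $x^n$ converges almost surely to the minimum norm point of $\Gamma$.*

*Proof.* Below, $M$ denotes nonrandom constants.

*Step 1: an energy inequality.* Fix any $p\in\Gamma$, put $q=P_CSp$, and define
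$$
L_n=\|x^n-p\|^2+\omega\|z^{n-1}-q\|^2+\omega\|y^{n-1}-p\|^2,
$$
$$
Q_n=2\langle Rx^n-y^n,y^n-p\rangle+\zeta_n\|Rx^n-y^n\|^2,
$$
$$
\begin{aligned}
D_n={}&\|Gx^n-Gp\|^2+\|Fz^n-Fq\|^2+\|(z^n-q)-(x^n-p)\|^2+\|(y^n-p)-(z^n-q)\|^2\\
&+\langle q-Sp,z^n-q\rangle+\langle p-Tq,y^n-p\rangle+\|x^n-Nw^n\|^2 .
\end{aligned}
$$
Every term of $D_n$ is nonnegative. Define the $\mathcal F_k$-measurable vectors $h_k$ by
$$
h_{3n}=\frac{\omega(z^{n-1}-q)+\lambda_n(Sx^n-Sp)}{\omega+\lambda_n},\qquad
h_{3n+1}=\frac{\omega(y^{n-1}-p)+\lambda_n(Tz^n-Tq)}{\omega+\lambda_n},
$$
$$
h_{3n+2}=\delta_n(x^n-p)+\lambda_n(Nw^n-p).
$$
Since $\|w^n-p\|^2\le\|y^n-p\|^2+\zeta_nQ_n$, the last line of (3.2) gives
$$
\begin{aligned}
\|x^{n+1}-p\|^2\le{}&\delta_n\|x^n-p\|^2+\lambda_n\|y^n-p\|^2+\tau_nQ_n-\delta_n\lambda_n\|x^n-Nw^n\|^2\\
&+2\langle h_{3n+2},e_{3n+2}\rangle+\|e_{3n+2}\|^2 .
\end{aligned}
$$
Add to this the two instances of (2.3) with $\alpha=\omega$, $\lambda=\lambda_n$ and
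$$
(a,\bar a,b,e)=(Sx^n,Sp,z^{n-1},e_{3n}),\qquad(Tz^n,Tq,y^{n-1},e_{3n+1}),
$$
and use (2.1). The terms $\lambda_n\|z^n-q\|^2$ and $\lambda_n\|y^n-p\|^2$ cancel. By (3.3), there are nonrandom $c,M_0>0$ such that, for large $n$,
$$
L_{n+1}\le L_n-c\lambda_nD_n+\tau_nQ_n+\sum_{k=3n}^{3n+2}\big(2\langle h_k,e_k\rangle+M_0\|e_k\|^2\big). \tag{3.5}
$$

*Step 2: the drift.* For the rest of this proof take $p=x^*$, and write $s_n=\|x^n-x^*\|$. Put
$$
\Theta_n=Q_n+\mu(s_n^2+D_n)-cD_n/\zeta_n
$$
if $\zeta_n>0$, and $\Theta_n=0$ otherwise. We claim that $\limsup\Theta_n\le0$ on every sample path.

We have $\|y^n-x^n\|\le2\sqrt{D_n}$ and $\langle Rx^n-x^n,x^n-x^*\rangle\le-\mu s_n^2-g(x^n)$. Hence
$$
Q_n\le-2\mu s_n^2-2g(x^n)+M(1+s_n)\sqrt{D_n}+M\zeta_n(1+s_n^2+D_n).
$$
By Young's inequality, for large $n$ with $\zeta_n>0$,
$$
\Theta_n\le-\frac\mu2s_n^2-2g(x^n)-\frac{c}{2\zeta_n}D_n+M\zeta_n . \tag{3.6}
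$$
Suppose that $\Theta_n\ge\gamma>0$ along a subsequence. By (3.6), along it $x^n$ is bounded and $D_n\to0$. Passing to a further subsequence, let $x^n\rightharpoonup x$. Then $y^n\rightharpoonup x$, $z^n\rightharpoonup z:=x-p+q\in C$, and $w^n-x^n\to0$. Thus $x^n-Nx^n\to0$, and $Nx=x$.

Since $Gx^n\to Gp$ in norm,
$$
\alpha_G\|Gx^n-Gx\|^2\le\langle Gx^n-Gx,x^n-x\rangle\to0 .
$$
So $Gx=Gp$, and likewise $Fz=Fq$. It follows that $z-Sx=q-Sp$. Also $\langle q-Sp,z-q\rangle=0$, because $D_n\to0$. Therefore
$$
\langle z-Sx,y-z\rangle=\langle q-Sp,y-q\rangle\ge0\qquad(y\in C),
$$
which means that $z=P_CSx$. In the same way $x=P_CTz$. Hence $x\in\Gamma$ and $g(x^n)\to g(x)\ge0$. This contradicts (3.6) and proves the claim.

Since $\|x^{n+1}-x^n\|\le\sqrt{D_n}+\|e_{3n+2}\|$, the definition of $D_n$ gives $L_{n+1}\le M(s_n^2+D_n+\|e_{3n+2}\|^2)$. So (3.5) yields, for some $c'>0$ and all large $n$,
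$$
(1+c'\tau_n)L_{n+1}\le L_n+\tau_n\Theta_n^++\sum_{k=3n}^{3n+2}\big(2\langle h_k,e_k\rangle+M\|e_k\|^2\big), \tag{3.7}
$$
where $\Theta_n^+=\max\{\Theta_n,0\}\to0$.

*Step 3: the errors over a block.* In (3.4) we have $u_m\to\infty$, and $\gamma$ is arbitrary. Hence $\sum_{k\in I_m^*}\|\hat e_k\|^2\to0$ a.s. In particular $\|\hat e_k\|\le1$ eventually. By (2.2),
$$
\|z^n-q\|\le\|h_{3n}\|+M\|e_{3n}\|,\qquad\|y^n-p\|\le\|h_{3n+1}\|+M\|e_{3n+1}\| .
$$
Going through the lines of (3.2) in order, we conclude that eventually
$$
\|\pi_k\|+\|h_k\|\le M(1+\sqrt{L_n}). \tag{3.8}
$$

For $k\in I_m^*$, put
$$
\Lambda_k=\max\{(1+\|\pi_i\|)(1+\|h_i\|):i\in I_m^*,\ i\le k\},\qquad f_k=\frac{(1+\|\pi_k\|)h_k}{\Lambda_k}.
$$
Then $f_k$ is $\mathcal F_k$-measurable, $\|f_k\|\le1$, and $\langle h_k,e_k\rangle=\Lambda_k\langle f_k,\hat e_k\rangle$.

Apply Lemma 2.4 to $\langle f_k,\hat e_k\rangle1_{\{\|\hat e_k\|\le1/u_m\}}$. The terms removed by this truncation are bounded by $\|\hat e_k\|=\psi_{u_m}(\|\hat e_k\|)$. By (3.4) and the Borel–Cantelli lemma,
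$$
\limsup_m\ \max_l\Big|\sum_{k\in I_m^*,\,k\le l}\langle f_k,\hat e_k\rangle\Big|\le3\gamma\quad\text{a.s.}
$$
The left side does not depend on $\gamma$, so it is zero.

Put $\bar L_m=\max\{L_n:n_m\le n\le n_{m+1}\}$. On $I_m^*$, the sequence $\Lambda_k$ is nondecreasing and, by (3.8), at most $M(1+\bar L_m)$ for large $m$. Summation by parts and (3.7) now show that, almost surely, there are $\gamma_m\to0$ such that
$$
L_{n'}+c'\sum_{i=n}^{n'-1}\tau_iL_{i+1}\le L_n+\gamma_m(1+\bar L_m)\qquad(n_m\le n\le n'\le n_{m+1}). \tag{3.9}
$$

*Step 4: convergence.* Taking $n=n_m$ in (3.9) gives $1+\bar L_m\le2(1+L_{n_m})$ for large $m$. The last term of (3.9) is then at most $r_m:=2\gamma_m(1+L_{n_m})$. Taking $n'=n_{m+1}$ gives $L_n\ge L_{n_{m+1}}-r_m$ throughout the block. Taking both endpoints and using $\sum_{I_m}\tau_i\ge1$, we obtain
$$
L_{n_{m+1}}\le\Big(\frac1{1+c'}+2\gamma_m\Big)L_{n_m}+2\gamma_m .
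$$
Thus $L_{n_m}\to0$ and $\bar L_m\le L_{n_m}+r_m\to0$. For $\omega>0$ this is the assertion. For $\omega=0$ it gives $x^n\to x^*$. In that case $\varepsilon_k\to0$ by (3.3) and (3.8), so $z^n\to q^*$ and $y^n\to x^*$ as well. ∎

Nonrandom errors satisfy (3.4) if $\sum\|e_k\|<\infty$ or $\varepsilon_k=o(\zeta_n)$. Centered errors may be much larger. In what follows, $\sigma_n\ge0$ are numbers and $V_m=\sum_{n\in I_m}\sigma_n^2$.

**Corollary 3.3.** *Suppose that $\mathbb E_k\hat e_k=0$. Then (3.2) converges almost surely in each of the following cases.*

(a) *Condition (P) holds and $\mathbb E_k\exp(\|\hat e_k\|^2/\sigma_n^2)\le2$, where $\sigma_n=0$ means $e_k=0$.*

(b) *We have $\hat e_k\to0$ a.s., and for some $r\in(1,2]$ and $l>0$,*
$$
\mathbb E_k\|\hat e_k\|^r\le\sigma_n^r,\qquad\sum_m\Big(\sum_{n\in I_m}\sigma_n^r\Big)^l<\infty .
$$

Case (b) includes the usual hypothesis that $\mathbb E_k\|\hat e_k\|^2\le\sigma_n^2$ with $\sum\sigma_n^2<\infty$.

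*Proof.* Write $\Psi_k=\psi_{u_m}(\|\hat e_k\|)$. Sums over $k$ are taken over $I_m^*$. Since $\hat e_k$ is centered,
$$
\big\|\mathbb E_k[\hat e_k1_{\{\|\hat e_k\|\le1/u_m\}}]\big\|=\big\|\mathbb E_k[\hat e_k1_{\{\|\hat e_k\|>1/u_m\}}]\big\|\le\mathbb E_k\Psi_k . \tag{3.10}
$$

(a) If $Y\ge0$ and $\mathbb E\exp(Y^2)\le2$, then $\mathbb E\exp(\min\{tY,t^2Y^2\})\le\exp(t^2)$ for all $t\ge0$. For $t\le1$ use Jensen's inequality, and for $t>1$ use $tY\le Y^2+t^2/4$. Hence $\mathbb E_k\exp(u_m\Psi_k)\le\exp(u_m^2\sigma_n^2)$, and so $\mathbb E_k\Psi_k\le u_m\sigma_n^2$.

Take $u_m=\min\{m+1,\gamma/(12V_m)\}$. Then $\sum_k\mathbb E_k\Psi_k\le\gamma/4$, and
$$
\mathbb P\Big(\sum_k\Psi_k>\frac\gamma2\Big)\le\exp\Big(-\frac{\gamma u_m}2+3u_m^2V_m\Big)\le\exp\Big(-\frac{\gamma u_m}4\Big).
$$
The last bound is summable by (P), so the hypothesis of Theorem 3.2 holds.

(b) Put $v_m=2^{-m}+\sum_{I_m}\sigma_n^r$ and $u_m=v_m^{-1/2}$. Then $\sum u_m^{-2l}<\infty$, so $\sum\exp(-\gamma u_m)<\infty$ for every $\gamma>0$. Since $\psi_u(t)\le u^{r-1}t^r$, we have $\sum_k\mathbb E_k\Psi_k\le3/u_m$ for large $m$.

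Put $t=2l/\gamma$ and $Y_k=\min\{t\Psi_k,1\}$. For $u_m\ge1$, convexity gives $u_m^{Y_k}\le1+u_mY_k$. Therefore
$$
\mathbb E\,u_m^{\sum_kY_k}\le\exp(3t),\qquad\mathbb P\Big(\sum_kY_k>2l\Big)\le\exp(3t)\,u_m^{-2l}.
$$
Eventually $Y_k=t\Psi_k$, because $\hat e_k\to0$. So a.s. $\sum_k\Psi_k\le\gamma$ for large $m$, and (3.4) holds. ∎

For the converse we consider two models of noise.

- **(N1)** $e_k=\sigma_nW_k$, where the $W_k$ are independent centered Gaussian vectors whose laws depend only on $k$ modulo $3$, and $\mathcal F_k$ is generated by $W_0,\dots,W_{k-1}$.
- **(N2)** $\mathbb E_ke_k=0$ and $\|\hat e_k\|\le\sigma_n$.

Given $p\in\Gamma\setminus\{x^*\}$, we call the noise *nondegenerate toward $p$* if there are $c_0>0$ and nonrandom indices $k(n)\in\{3n,3n+1,3n+2\}$ such that
$$
\mathbb E_{k(n)}\langle e_{k(n)},x^*-p\rangle^2\ge c_0^2\sigma_n^2\qquad\text{for all }n .
$$
Under (N1), such a point $p$ exists unless all three Gaussian laws are concentrated on $(\Gamma-x^*)^\perp$.

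**Theorem 3.4.** *Suppose that the noise is nondegenerate toward some $p\in\Gamma\setminus\{x^*\}$.*

(a) *Under (N1), the scheme (3.2) converges with probability one if (P) holds, and with probability zero otherwise.*

(b) *The same is true under (N2) if $(\sigma_n)$ is nonincreasing and $\tau_n=o(\sigma_n)$.*

(c) *Under (N2), if $g(p)=0$, the same is true for arbitrary $(\sigma_n)$ with (P) replaced by the following condition:*

(P′) *For every $\gamma>0$ there are $u_m>0$ with $\sum_m\exp(-\gamma u_m)<\infty$ and $\limsup_m\sum_{n\in I_m}\psi_{u_m}(\sigma_n)\le\gamma$.*

The hypothesis $g(p)=0$ holds, for instance, for every $p\in\Gamma$ when $\Gamma$ is affine.

*Proof.* *Step 1: sufficiency.* Under (N1), use Corollary 3.3(a) and Lemma 2.6(ii), noting that (P) is unchanged when $(\sigma_n)$ is multiplied by a positive constant. Under (N2), the sum in (3.4) is at most $6\sum_{I_m}\psi_{u_m}(\sigma_n)$, by (3.10). So (P′) suffices. Finally, (P) implies (P′), with $u_m=\min\{m+1,\gamma/V_m\}$.

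Now suppose that the event $\mathcal A$ on which (3.2) converges has positive probability. We must derive the stated conditions. Put $v=x^*-p$, and define $L_n,Q_n,h_k$ as in Step 1 of the proof of Theorem 3.2, for this $p$. By Lemma 2.2, on $\mathcal A$ we have
$$
h_k\to v,\qquad L_n\to(1+2\omega)\|v\|^2,\qquad Q_n\to2g(p). \tag{3.11}
$$
Choose $B\ge2+\|x^*\|+\|q^*\|$, with $B^2\ge\mathbb E\|W_k\|^2$ under (N1). Let $\chi_k$ be the indicator of the $\mathcal F_k$-measurable event
$$
\{1+\|\pi_k\|\le B,\ \|h_k-v\|\le c_0/(2B)\}.
$$
On $\mathcal A$, eventually $\chi_k=1$.

*Step 2: $\sigma_n\to0$.* Apply (2.2) to the three noisy lines of (3.2), taking $\alpha=\delta_n$ and $\bar a=p$ in the last one. On $\mathcal A$, both $d$ and $h$ tend to $v$. Therefore
$$
\langle e_k,v\rangle\ge-o(1)(1+\|e_k\|)\quad\text{on }\mathcal A. \tag{3.12}
$$
There is $c>0$ such that, for $k=k(n)$ and on $\{\chi_k=1\}$, the event
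$$
\{\langle e_k,v\rangle\le-c\sigma_n,\ \|e_k\|\le\sigma_n/c\}
$$
has conditional probability at least $c$. Under (N1) this holds because there are only three laws. Under (N2), observe that a centered variable $Y\in[-1,1]$ with $\mathbb EY^2\ge\beta$ has $\mathbb EY^-\ge\beta/2$, and hence $\mathbb P(Y\le-\beta/4)\ge\beta/4$.

Suppose that $\sigma_n$ is bounded away from zero along a subsequence. By Lemma 2.6(i), the union of the displayed event with $\{\chi_k=0\}$ a.s. occurs infinitely often along it. This contradicts (3.12).

*Step 3: fluctuations along $\Gamma$.* Put
$$
B'=B\|v\|+c_0,\qquad c_1=\Big(\frac{c_0}{2B'}\Big)^2,\qquad X_k=\frac{\chi_k\langle h_k,e_k\rangle}{B'} .
$$
Then $\mathbb E_kX_k=0$ and $\mathbb E_kX_k^2\le\sigma_n^2$. The variable $X_k$ is conditionally Gaussian under (N1), and $|X_k|\le\sigma_n$ under (N2). By the triangle inequality in $L^2$, we have $\mathbb E_kX_k^2\ge c_1\sigma_n^2$ when $k=k(n)$ and $\chi_k=1$.

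Put $M_1=M_0/(2B')$. For any intervals $J_m\subset I_m$, summing (3.5) and using (3.11) gives
$$
\sum_{k\in J_m^*}\big(X_k+M_1\chi_k\|e_k\|^2\big)\ge-\frac{g(p)}{B'}\sum_{n\in J_m}\tau_n-o(1)\quad\text{on }\mathcal A. \tag{3.13}
$$
Let $\theta_n(u)=u$ under (N1), and $\theta_n(u)=\min\{u,1/\sigma_n\}$ under (N2). For $\Delta>0$, define
$$
K_m(u)=\sum_{n\in I_m}\theta_n(u)\sigma_n^2,\qquad U_m(\Delta)=\sup\{u\ge0:K_m(u)\le\Delta\}\in(0,\infty].
$$
We claim that
$$
\sum_m\exp(-\gamma U_m(\Delta))<\infty\qquad\text{for all }\gamma>0\text{ and }\Delta>\frac{8g(p)}{c_1B'} . \tag{3.14}
$$

Suppose that the series diverges for some such $\gamma$ and $\Delta$, and write $U_m=U_m(\Delta)$. We shall choose first a large integer $d$ and then a large number $u_*$. Put $s=\Delta/d$.

Consider a large $m$ with $U_m<\infty$, so that $K_m(U_m)=\Delta$. Split $I_m$ into at most $d$ intervals, each with $\sum\tau_n\le2/d$. For $u=\max\{U_m,u_*\}$, one of them has $\sum\theta_n(u)\sigma_n^2\ge s$. Let $J_m$ be its shortest initial part with this property.

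Since $\sigma_n\to0$, for large $m$ we have $u_*\sigma_n\le1$ and $u_*\sigma_n^2\le s$ on $I_m$. Minimality of $J_m$ then gives
$$
V:=\sum_{n\in J_m}\sigma_n^2\le\frac{2s}{u_*}.
$$
By continuity, there is $u_m\in[u_*,\max\{U_m,u_*\}]$ with
$$
s\le\sum_{n\in J_m}\theta_n(u_m)\sigma_n^2\le2s .
$$
Apply Lemma 2.5 on $J_m^*$ with the weights $\theta_n(u_m)$. Given $\mathcal F_{3n_m}$, with probability at least $\frac14\exp(-6su_m)$, either $\chi_k=0$ for some $k\in J_m^*$, or
$$
\sum_{k\in J_m^*}X_k\le-c_1s+\sqrt{12s/u_*}\le-c_1s/2 .
$$
The last inequality holds when $u_*$ is large. We also need
$$
M_1\sum_{k\in J_m^*}\chi_k\|e_k\|^2\le c_1s/4. \tag{3.15}
$$
Under (N2), the left side is at most $6M_1B^2s/u_*$, so (3.15) always holds when $u_*$ is large. Under (N1), Lemma 2.6(ii) and convexity give a constant $c_2>0$ with
$$
\mathbb E\exp\Big(\frac{c_2}{3V}\sum_{k\in J_m^*}\|e_k\|^2\Big)\le2 .
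$$
In this case $u_mV\le2s$. So (3.15) fails with conditional probability at most $2\exp(-c_3u_m)$, where $c_3=c_1c_2/(24M_1)$ does not depend on $d$ or $u_*$.

Choose $d$ so that $6s\le\gamma$ and, under (N1), $6s\le c_3/2$. Then choose $u_*$ to meet the requirements above and, under (N1), $2\exp(-c_3u_*/2)\le1/8$. Let $A_m$ be the event that $\chi_k=0$ for some $k\in J_m^*$, or that the left side of (3.13) is at most $-c_1s/4$. We have shown that
$$
\mathbb P(A_m\mid\mathcal F_{3n_m})\ge\tfrac18\exp(-6su_m)\ge\tfrac18\exp(-\gamma u_*)\exp(-\gamma U_m).
$$
By Lemma 2.6(i), a.s. infinitely many $A_m$ occur. On $\mathcal A$, inequality (3.13) then gives $c_1\Delta/(4d)\le2g(p)/(B'd)$, contrary to the choice of $\Delta$. This proves (3.14).

*Step 4: the three cases.* In (a), $U_m(\Delta)=\Delta/V_m$, so (3.14) gives (P). In (c), we may take $\Delta=\gamma$, and $u_m=\min\{m+1,U_m(\gamma)\}$ gives (P′).

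In (b), fix $\Delta$ as in (3.14). Since $\tau_n=o(\sigma_n)$ and $(\sigma_n)$ is nonincreasing, all $\sigma_n$ are positive, and for large $m$
$$
K_{m-1}(1/\sigma_{n_m})=\sum_{n\in I_{m-1}}\sigma_n>\Delta .
$$
Thus $u:=\min\{U_{m-1}(\Delta),U_m(\Delta)\}\le1/\sigma_{n_m}$, and so $uV_m=K_m(u)\le\Delta$. It follows that
$$
\exp(-\gamma\Delta/V_m)\le\exp(-\gamma U_{m-1}(\Delta))+\exp(-\gamma U_m(\Delta)),
$$
and (3.14) gives (P). ∎

**Corollary 3.5.** *Let $\omega>0$, $\lambda_n=(n+2)^{-a}$ and $\zeta_n=(n+2)^{-b}$, where $a,b>0$ and $a+b<1$. Let the errors $\varepsilon_k$ be i.i.d.*

(a) *If $b<a$, $\mathbb E\|\varepsilon_0\|^{1/a}<\infty$ and $\mathbb E\varepsilon_0=0$, then (3.2) converges almost surely.*

(b) *Suppose that $\varepsilon_0$ has the law of $\rho W$, where $\rho\ge0$ and $W$ are independent, $\mathbb P(\rho>0)>0$, $\|W\|=1$ and $\mathbb EW=0$. Suppose that $\mathbb E\langle W,x^*-p\rangle^2>0$ for some $p\in\Gamma$. If $b\ge a$ or $\mathbb E\rho^{1/a}=\infty$, then (3.2) converges with probability zero.*

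*Proof.* (a) Use the natural filtration. The moment condition and the Borel–Cantelli lemma give $e_k\to0$ a.s. Put $r=\min\{2,1/a\}$ and $\nu=\min\{a-b,1-a-b\}>0$. Then $\lambda_n^r=\tau_n(n+2)^{-\nu}$. Since $n_m\ge m$, we get $\sum_{I_m}\lambda_n^r\le2(m+2)^{-\nu}$, and Corollary 3.3(b) applies.

(b) Realize the errors as $\rho_kW_k$ on a product space. By Fubini's theorem we may fix the sequence $(\rho_k)$. Then (N2) holds with $\sigma_n=\lambda_n\max_{0\le j\le2}\rho_{3n+j}$, and the noise is nondegenerate toward $p$. Steps 2 and 3 of the preceding proof use only these two facts. So convergence with positive probability would imply $\sigma_n\to0$ and (3.14).

If $\mathbb E\rho^{1/a}=\infty$, then $\sigma_n\not\to0$ for almost every $(\rho_k)$, by the Borel–Cantelli lemma.

If $b\ge a$, then $V_m\ge\sum_{I_m}\tau_n\min\{1,\rho_{3n}^2\}$. The right side has mean at least $\mathbb E\min\{1,\rho^2\}>0$, and its variance tends to zero. Hence $\limsup V_m>0$ for almost every $(\rho_k)$. If also $\sigma_n\to0$, then $K_m(u)=uV_m$ for each fixed $u$ and all large $m$. So $\liminf_mU_m(\Delta)<\infty$, contrary to (3.14). ∎

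**Remark 3.6.** Put $\Sigma_n=2+\sum_{i\le n}\tau_i$. Since $\log\Sigma_n\sim\log m$ on $I_m$, condition (P) holds if $\sigma_n^2\log\Sigma_n=o(\tau_n)$. It fails if eventually $\sigma_n^2\log\Sigma_n\ge c\tau_n$ for some $c>0$.

For example, take $\omega=0$ and $\zeta_n=1/(n+1)$. Gaussian errors of size $o((n\log\log n)^{-1/2})$ preserve convergence. Errors of size $c(n\log\log n)^{-1/2}$ destroy it, for every $c>0$ and every problem covered by Theorem 3.4(a).

For $\omega>0$, Gaussian errors of constant size and $\tau_n\sim1/n$, the sufficient condition becomes $\zeta_n/\ell_n\to\infty$. This is the condition found for the implicit scheme in Theorem 3.1(a).

**Remark 3.7.** A second solution is essential in Theorem 3.4. If $C=H$, $N=F=G=0$ and $\omega=0$, then $\Gamma=\{0\}$, and (3.2) converges whenever $\varepsilon_k\to0$.

Nor can $\tau_n=o(\sigma_n)$ be dropped from part (b), or $g(p)=0$ from part (c). Take $C=[1,2]\subset\mathbb R$, $N=I$, $F=G=R=0$, $\omega=0$, $\delta_n=1/2$ and $\zeta_n=1/\log\log(n+20)$. Let the only errors be $\varepsilon_{3n+2}=\pm\zeta_n/2$, with independent fair signs, and put $\sigma_n=\tau_n/2$. Then $x^{n+1}\le\max\{x^n-\tau_n/2,\,1+o(1)\}$, so $x^n\to1=x^*$ for every choice of signs.

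However, if $\sum\exp(-\gamma u_m)<\infty$, then $u_m\ge\gamma^{-1}\log m$ infinitely often. Since $1/\sigma_n=o(\log m)$ on $I_m$, for all large such $m$ we have $\sum_{I_m}\psi_{u_m}(\sigma_n)=\sum_{I_m}\sigma_n\ge1/2$. Thus (P′), and with it (P), fails.

## References

[1] M. Benaïm, *Dynamics of stochastic approximation algorithms*, Séminaire de Probabilités XXXIII, Lecture Notes in Math., **1709**, Springer, 1999, 1–68.

[2] M. Bravo, J. P. Contreras, *Stochastic Halpern iteration in normed spaces and applications to reinforcement learning*, preprint, 2024.

[3] L. C. Ceng, C. Wang, J. C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Methods Oper. Res., **67** (2008), 375–390.

[4] P. Hall, C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[5] H. Iiduka, *Mini-batch stochastic Halpern algorithm for nonexpansive fixed point problems*, arXiv:2604.21443, 2026.

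[6] S. Kassing, S. Weissmann, L. Döring, *Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization*, preprint, 2025.

[7] J. Koshal, A. Nedić, U. V. Shanbhag, *Regularized iterative stochastic approximation methods for stochastic variational inequality problems*, IEEE Trans. Automat. Control, **58** (2013), 594–609.

[8] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[9] Y. Liu, Z. Yao, Y.-C. Liou, L.-J. Zhu, *Algorithms for the variational inequalities and fixed point problems*, J. Nonlinear Sci. Appl., **9** (2016), 61–74.

[10] S. J. Montgomery-Smith, *The distribution of Rademacher sums*, Proc. Amer. Math. Soc., **109** (1990), 517–522.

[11] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[12] Yu. V. Prokhorov, *Some remarks on the strong law of large numbers*, Theory Probab. Appl., **4** (1959), 204–208.

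[13] W. Takahashi, *Introduction to Nonlinear and Convex Analysis*, Yokohama Publishers, 2009.

[14] W. Takahashi, M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl., **118** (2003), 417–428.

[15] I.-J. Wang, E. K. P. Chong, S. R. Kulkarni, *Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms*, Adv. in Appl. Probab., **28** (1996), 784–801.

[16] M. Wang, E. X. Fang, H. Liu, *Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions*, Math. Program., **161** (2017), 419–449.
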